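# The minimally nonperfectly two-edge connected graphs

Claude

*Autonomous unpublished manuscript*

#### Abstract

A graph is perfectly 2-edge connected if the trivial and cut inequalities describe its 2-edge connected spanning subgraph polytope. Mahjoub gave three reductions that preserve this property, and a necessary condition for a 3-edge connected graph to be a minimal obstruction under them. We characterize all the minimal obstructions, without assuming 3-edge connectivity. Apart from $K_4$, they are the graphs formed by a chordless odd cycle of nodes of degree three and a forest, subject to explicit local conditions, in which every spanning subgraph of minimum degree at least two is 2-edge connected. We also prove that it is coNP-complete to recognize the minimal obstructions, and coNP-complete to recognize the perfectly 2-edge connected graphs, the latter even among 3-node connected graphs (multiple edges allowed).

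Keywords: 2-edge connected graphs; Polytopes; Minimal obstructions; Computational complexity

## 1. Introduction and notation

Graphs are finite and undirected. Loops are excluded, multiple edges are allowed, and two parallel edges form a cycle. For a graph $G=(V,E)$ and $W\subseteq V$, let $\overline W=V\setminus W$ and let $\delta(W)$ be the set of edges between $W$ and $\overline W$. We write $x(F)=\sum_{e\in F}x(e)$. The usual relaxation of the 2-edge connected spanning subgraph problem is the polytope $P(G)$ given by

$$0\le x(e)\le 1\quad\text{for all } e\in E, \tag{1.1}$$

$$x(\delta(W))\ge 2\quad\text{for all } \emptyset\ne W\subsetneq V. \tag{1.2}$$

Following Mahjoub [10], a 2-edge connected graph $G$ is *perfectly 2-edge connected* (*perfectly-TEC*) if $P(G)$ is integral. Series-parallel graphs have this property [9]. So do the graphs of a class $\Gamma$ introduced in [10], which contains $K_{3,n}$ for all $n\ge3$. For Halin graphs, further inequalities are needed [2].

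It is shown in [10] that the property is preserved by the following operations:

- $\theta_1$: deletion of an edge, provided the graph stays 2-edge connected;
- $\theta_2$: contraction of a set of at least two nodes that induces a 2-edge connected subgraph;
- $\theta_3$: contraction of an edge joining two nodes of degree two.

A graph is *reducible* to itself and to every graph obtained from it by a sequence of these operations. A 2-edge connected graph is *minimally nonperfectly-TEC*, or simply *minimal*, if it is not perfectly-TEC but becomes so after any one operation. The main theorem of [10] (Theorem 4.3 there) says that a 3-edge connected minimal graph is either $K_4$ or reducible to a graph of $\Gamma$. The examples of minimal graphs displayed in [10] are all subdivisions of odd wheels.

The closest later work is that of Fonlupt and Mahjoub [7]. They order the extreme points of $P(G)$ and show that a minimal fractional one can be reduced to a point with value $1/2$ on an odd cycle and value 1 on a forest. From this they obtain a characterization of the perfectly-TEC graphs. Their conditions on extreme points are necessary ones, and do not identify the minimal graphs. For instance, the wheel on six nodes carries a point of this form and is not minimal. Similar orderings have been studied for 2-node connectivity [11] and $k$-edge connectivity [5]. These questions are analogous to the study of minimally nonideal matrices by Lehman [8] and by Cornuéjols and Novick [4].

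Here we give conditions that are both necessary and sufficient. In Section 2 we define a class $\Psi$ and show that its members are minimal. In Section 3 we describe the fractional extreme points of a minimal graph. The odd cycle structure found there is that of [7], but we need it for all fractional extreme points, not only those minimal in the ordering, and we give an independent proof. In Section 4 we prove our main result: *the minimal graphs are exactly the graphs of $\Psi$*. This yields the irredundant list of excluded reductions for perfectly-TEC graphs. In Section 5 we show that recognizing minimal graphs and recognizing perfectly-TEC graphs are both coNP-complete. For the fractional edge cover polyhedron, coNP-completeness of testing integrality is due to Ding, Feng and Zang [6].

Some further notation is needed. The subgraph induced by $W$ is $G(W)$, its edge set is $E(W)$, and $G/W$ arises by contracting $W$ to one node. The set of edges between disjoint sets $A$ and $B$ is $\delta(A,B)$. The one-node graph counts as perfectly-TEC.

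A *2-cover* of $G$ is a spanning subgraph of minimum degree at least two. Let $D(G)\supseteq P(G)$ be the polytope given by (1.1) and $x(\delta(v))\ge2$ for $v\in V$. An edge is *fixed* if one of its endnodes has degree two. Fixed edges have value 1 throughout $D(G)$.

Given $x$, a node or node set $W$ is *tight* if $x(\delta(W))=2$, and a *1-edge* is an edge of value 1. For a cycle $C$, let $z^C$ be the vector equal to $1/2$ on $E(C)$ and to 1 elsewhere.

## 2. A class of minimally nonperfectly-TEC graphs

### 2.1. Faces and 2-covers

We begin by expressing minimality in terms of $P(G)$.

**Lemma 2.1.** *Let $G$ be 2-edge connected and not perfectly-TEC. Then $G$ is minimal if and only if*

*(a) no two nodes of degree two are adjacent, and*

*(b) every fractional extreme point of $P(G)$ is positive on all edges, and its 1-edges form a forest.*

**Proof.** The face $x(e)=0$ of $P(G)$ is a copy of $P(G-e)$. If $G(W)$ is 2-edge connected, the face where $x=1$ on $E(W)$ is a copy of $P(G/W)$. If $Z$ is a cycle with node set $W$, the face where $x=1$ on $E(Z)$ is the product of $P(G/W)$ and a cube, because every cut splitting $W$ contains two edges of $Z$. Hence (b) holds exactly when $\theta_1$ and $\theta_2$ produce only perfectly-TEC graphs.

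If $uv$ joins two nodes of degree two, dropping the coordinate $x(uv)=1$ identifies $P(G)$ with $P(G/\{u,v\})$. So $\theta_3$, when applicable, never produces a perfectly-TEC graph. $\square$

In particular, if $G$ is minimal, a point of $P(G)$ that equals 1 on some cycle is a convex combination of integer points of $P(G)$.

The next lemma is a form of the classical half-integrality of fractional matchings [1].

**Lemma 2.2.** *A point of $D(G)$ is extreme if and only if its fractional edges have value $1/2$ and form node-disjoint odd cycles whose nodes are tight.*

**Proof.** Let $R$ be the set of fractional edges of an extreme point, and $T$ the set of tight nodes meeting $R$. Extremality gives $|R|\le|T|$, and each node of $T$ meets at least two edges of $R$. Thus $R$ forms disjoint cycles with node set $T$, on which consecutive values sum to 1. An even cycle would allow an alternating perturbation. So the cycles are odd and the values are $1/2$. Conversely, the degree equations along an odd cycle determine its values. $\square$

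**Remark 2.3.** If a 2-cover has at most one edge in a cut $\delta(W)$, then it has a cycle inside $W$ and a cycle inside $\overline W$. Indeed, a forest on either side would need two edges of the cut to reach minimum degree two.

Comparing $P(G)$ with 2-covers is the idea used for $\Gamma$ in [10]. We need it in the following form.

**Lemma 2.4.** *If every 2-cover of $G$ is 2-edge connected, then $P(G)=D(G)$.*

**Proof.** Suppose an extreme point $x$ of $D(G)$ has $x(\delta(W))<2$. A cut meets a cycle in an even number of edges. By Lemma 2.2, $x(\delta(W))\le1$, and $\delta(W)$ contains zero or two fractional edges. If it contains two, round one of them down. Round all other fractional edges of $G$ up. The result is a 2-cover with at most one edge in $\delta(W)$, a contradiction. $\square$

### 2.2. The class $\Psi$

Let $C$ be a cycle whose nodes have degree three, and let $c$ be a node of $C$ with neighbours $a,b$ on $C$. A node $h$ outside $C$ is a *twin* of $c$ if $h$ has degree three, $h$ is adjacent to $a$ and $b$, and the third edge at $h$ and the third edge at $c$ are both fixed.

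Let $\Psi$ consist of $K_4$ and of all graphs $G$ having an odd cycle $C$ such that:

1. $C$ has no chord, its nodes have degree three, and $G-E(C)$ is a forest;
2. every edge with no endnode on $C$ is fixed, and no two nodes of degree two are adjacent;
3. every node outside $C$ meets at least two fixed edges or is a twin of a node of $C$;
4. every 2-cover of $G$ is 2-edge connected.

By Remark 2.3, condition (4) holds in every graph without two node-disjoint cycles. So $\Psi$ contains the odd wheels in which at least two spokes are subdivided once. It also contains $K_4$ with one edge subdivided once, where a twin occurs. Section 5 gives members whose forest has arbitrarily many components.

**Theorem 2.5.** *Every graph of $\Psi$ is minimal.*

**Proof.** Let $G\in\Psi$. Condition (4) also holds for $K_4$, and $G$ is a 2-cover of itself. So $G$ is 2-edge connected and $P(G)=D(G)$. For $K_4$, Lemma 2.2 shows that the fractional extreme points are the vectors $z^Z$ with $Z$ a triangle, and Lemma 2.1 applies.

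Let $G\ne K_4$. The point $z^C$ is extreme, so $G$ is not perfectly-TEC. Let $x$ be any fractional extreme point and $Z$ one of its odd cycles. A node of $Z$ is tight and meets two edges of value $1/2$, so it meets at most one fixed edge. By (3), it lies on $C$ or is a twin.

The triples $\{a,c,b\}$ of distinct twins are disjoint, since the third edges at $a$ and $b$ go to the twin, while the third edge at $c$ is fixed. Hence the odd cycles through nodes of $C$ and twins are exactly those obtained from $C$ by replacing some nodes by their twins. Any two of these meet, so $Z$ is the only fractional cycle of $x$.

Every edge outside $Z$ is fixed or has an endnode on $Z$, and the nodes of $Z$ are tight and of degree three. Thus $x=z^Z$. Finally, $G-E(Z)$ is obtained from the forest $G-E(C)$ by moving, for each replacement, the pendant nodes $a,b$ from $h$ to $c$. It is therefore a forest, and Lemma 2.1 applies. $\square$

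## 3. On the extreme points of minimally nonperfectly-TEC graphs

Throughout this section $G$ is minimal, $x$ is a fractional extreme point of $P(G)$, and $R$ is its set of fractional edges. By Lemma 2.1, the edges of $E\setminus R$ are 1-edges and form a forest. For a vector $s$ defined on $\delta(A)\cap R$, put $s[A]=s(\delta(A)\cap R)$.

Call a tight set $W$ *essential* if both $E(W)$ and $E(\overline W)$ meet $R$. Our aim is to show that there is no essential set.

### 3.1. Tight sets

**Remark 3.1.** If $A\neq\emptyset$ and $E(A)\cap R=\emptyset$, then $G(A)$ is a forest. So every $x'\in D(G)$ satisfies

$$x'(\delta(A))=\sum_{v\in A}x'(\delta(v))-2x'(E(A))\ge 2|A|-2(|A|-1)=2.$$

If such a set $A$ is tight for $x$, then all its nodes are tight, and $s[A]=\sum_{v\in A}s[v]$ for every $s$.

Two sets $A,B$ *cross* if their four *corners* $A\cap B$, $A\setminus B$, $B\setminus A$, $\overline A\cap\overline B$ are nonempty. We use the standard uncrossing argument (cf. [3, 10]). Apply the identity

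$$x(\delta(A))+x(\delta(B))=x(\delta(A\cap B))+x(\delta(A\cup B))+2x(\delta(A\setminus B,B\setminus A))$$

to $A,B$ and to $A,\overline B$. It shows that if two tight sets cross, then their corners are tight and, as $x>0$, no edge joins opposite corners.

**Lemma 3.2.** *Let $W$ be tight and $s\in\mathbb R^R$. If $s[A]=0$ for every tight set $A$ contained in $W$ or in $\overline W$, then $s=0$.*

**Proof.** If a tight set $A$ crosses $W$, then $s[A]=s[A\cap W]+s[\overline A\cap\overline W]-s[W]=0$. Otherwise $A$ or $\overline A$ lies in $W$ or in $\overline W$. So $s[A]=0$ for all tight sets, and $s=0$ because $x$ is extreme. $\square$

The next proof glues integer solutions along a cut, as in [10, Lemmas 3.12 and 3.13].

**Lemma 3.3.** *If $W$ is essential, then $\delta(W)\subseteq R$, and $G(W)$ and $G(\overline W)$ are 2-edge connected.*

**Proof.** For a partition of $W$ into nonempty sets $A,A'$ we have

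$$2x(\delta(A,A'))=x(\delta(A))+x(\delta(A'))-2\ge2.$$

So $G(W)$ is connected, and any bridge of $G(W)$ is a 1-edge whose two sides are tight. Since $E(W)$ meets $R$, the graph $G(W)$ contains a cycle. The same holds for $\overline W$.

Suppose $\delta(W)$ contains a 1-edge $g$, and let $e$ be another edge of $\delta(W)$. Raising $x$ to 1 on $E(\overline W)$ gives a convex combination of integer points of $P(G)$. One of them, $y$, has $y(e)=1$. It equals 1 outside $R$ and satisfies $y(\delta(A))=2$ for all tight $A\subseteq W$. In particular, its only edges in $\delta(W)$ are $e$ and $g$.

Exchanging $W$ and $\overline W$ gives an integer point $y'$ that agrees with $y$ on $\delta(W)$. Let $y''$ equal $y'$ on $E(\overline W)$ and $y$ elsewhere. Lemma 3.2 applied to $y''-x$ gives $y''=x$, which is absurd. Thus $\delta(W)\subseteq R$.

If $G(W)$ had a bridge, one of its sides would be an essential set with a 1-edge in its cut, which we have just excluded. The same argument applies to $G(\overline W)$. $\square$

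For an essential set $W$, let $R_W=R\cap(E(W)\cup\delta(W))$ and

$$K_W=\{d\in\mathbb R^{R_W}: d[A]\ge0\text{ for all tight }A\subseteq W\}.$$

For $d\in K_W$, let

$$L_W(d)=\{s\in\mathbb R^{R_W}: s[A]=0\text{ for all tight }A\subseteq W\text{ with }d[A]=0\}.$$

Put $L_W=L_W(0)$, and let $U_W$ be the image of $L_W$ under restriction to $\delta(W)$. In expressions such as $x+L_W$, the vector $x$ is restricted to the relevant coordinates.

**Lemma 3.4.** *Let $W$ be essential and $m=|\delta(W)|$. Then $m\ge3$, and:*

*(i) for every $d\in K_W$, the space $x+L_W(d)$ is the affine hull of its 0–1 points;*

*(ii) the restriction $L_W\to U_W$ is injective, and $U_W\cap U_{\overline W}=\{0\}$;*

*(iii) $\dim L_W+\dim L_{\overline W}\le m-1$ and $m/2-1\le\dim L_W\le m/2$.*

**Proof.** The values on $\delta(W)$ are fractional and sum to 2, so $m\ge3$.

(i) By Lemma 3.3 and minimality, $P(G/\overline W)$ is integral. For small $\varepsilon>0$ it contains $x+\varepsilon d$, completed by 1 on $E(W)\setminus R$. The smallest face containing this point has affine hull $x+L_W(d)$ on the coordinates $R_W$.

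(ii) A vector of $L_W$ and a vector of $L_{\overline W}$ that agree on $\delta(W)$ combine into a vector satisfying the hypothesis of Lemma 3.2. So both are zero. This gives both assertions.

(iii) Both $U_W$ and $U_{\overline W}$ lie in the hyperplane $s(\delta(W))=0$, which gives the first inequality. Take an affine basis of $x+L_W$ made of 0–1 points. Each has exactly two ones on $\delta(W)$. Every edge of $\delta(W)$ receives a one in some member of the basis, since $x>0$. Hence $\dim L_W+1\ge m/2$. The same bound for $\overline W$ gives $\dim L_W\le m/2$. $\square$

### 3.2. Elimination of essential sets

Only the first assertion of the next lemma will be used later. The second carries the induction.

**Lemma 3.5.** *If $W$ is essential, then $|\delta(W)|=4$ and $\dim L_W=2$. Moreover, there are a partition of $\delta(W)$ into pairs $H,S$ with $x(H)=x(S)=1$ and a vector $d\in K_W$ such that $d(S)>0$ and $s(H)=0$ for all $s\in L_W(d)$.*

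**Proof.** Since $L_W(d)$ contains $d$ and $L_W$, the conclusion implies

$$d(H)=0\quad\text{and}\quad U_W=\{s: s(H)=s(S)=0\}. \tag{3.1}$$

We use induction on $|W|$, and write $m=|\delta(W)|$.

**Claim 1.** *No two essential proper subsets of $W$ cross.*

*Proof.* Suppose $A$ and $B$ do. Then $\delta(A)$ is the disjoint union of $F_1=\delta(A\cap B,B\setminus A)$ and $F_2=\delta(A\setminus B,\overline A\cap\overline B)$. Both are nonempty, as $G(B)$ and $G(\overline B)$ are connected. For $s\in L_A$,

$$s(F_1)+s(F_2)=s[A]=0,\qquad s(F_1)-s(F_2)=s[A\cap B]-s[A\setminus B]=0.$$

The other two corners give the same equations for $s\in L_{\overline A}$. By induction $|\delta(A)|=4$ and $\dim U_A=2$, so these equations define $U_A$. Thus $U_{\overline A}\subseteq U_A$. By Lemma 3.4(iii) we have $U_{\overline A}\neq\{0\}$, which contradicts Lemma 3.4(ii). This proves the claim.

Let $W_1,\dots,W_k$, $k\ge0$, be the maximal essential proper subsets of $W$. They are disjoint by Claim 1. Let $H_j,S_j,d_j$ be given for $W_j$ by induction. Every tight proper subset of $W$ lies in some $W_j$ or is covered by Remark 3.1. So membership in $K_W$ or $L_W$ need only be tested on $W$, on the tight subsets of the $W_j$, and on the tight nodes of $W$.

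Form an auxiliary graph $\Lambda$ on the edge set $R_W\setminus\bigcup_jE(W_j)$ as follows:

- identify $\overline W$ to a vertex $r$;
- replace each $W_j$ by two vertices, one receiving $H_j$ and the other $S_j$;
- split each remaining nontight node into vertices of degree one, called *loose*;
- discard isolated vertices.

The vertices that are not loose are called *regular*. At a regular vertex the values of $x$ sum to an integer. So its degree is at least two, and the sum is 1 if the degree is two. A vertex of degree two is *soft* unless it is the vertex created for some $H_j$. Since the vertices created for the $S_j$ are soft, at least half of the vertices of degree two are soft.

A vector is *balanced* at a vertex of $\Lambda$ if its values on the incident edges sum to zero. Let $N$ be the space of vectors on $E(\Lambda)$ that are balanced at all regular vertices. By (3.1) and Lemma 3.4(ii) for the $W_j$, restriction is an isomorphism from $L_W$ onto $N$.

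**Claim 2.** *Let $d_0\in\mathbb R^{E(\Lambda)}$ have nonnegative sum at $r$. Suppose it is balanced at all other regular vertices, except possibly at one soft vertex $t$ where its sum is positive. Then $d_0$ extends to some $d\in K_W$ such that every $s\in L_W(d)$ is balanced at each regular vertex where $d_0$ is balanced.*

*Proof.* If $d_0(S_j)=0$, extend $d_0$ into $W_j$ by a vector of $L_{W_j}$. Then every $s\in L_W(d)$ restricts to a vector of $L_{W_j}$, so $s(H_j)=s(S_j)=0$.

If $t$ is the vertex created for $S_j$, put $\alpha=d_0(S_j)/d_j(S_j)>0$. By (3.1) we can extend $d_0$ into $W_j$ by a vector of $\alpha d_j+L_{W_j}\subseteq K_{W_j}$. Then every $s\in L_W(d)$ restricts to a vector of $L_{W_j}(d_j)$, so $s(H_j)=0$.

The remaining regular vertices correspond to $W$ and to tight nodes, for which the assertions are immediate. This proves the claim.

By Lemma 3.4(i), $x+N$ is the affine hull of its 0–1 points. Let $y_0$ be one of them. Then $y_0-x$ is a nowhere zero vector of $N$. It follows that $\Lambda$ is connected, for the restriction of this vector to a component avoiding $r$ would contradict Lemma 3.4(ii).

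Let $\nu$ and $\lambda$ be the numbers of regular and loose vertices. Let $q$ be the sum of $\deg_\Lambda(t)-2$ over the regular vertices $t\ne r$. Put $\beta=1$ if $\lambda=0$ and $\Lambda$ is bipartite, and $\beta=0$ otherwise.

The rows of the incidence matrix of a connected graph are independent unless the graph is bipartite. In that case there is one dependence, and it involves all rows. So the equations defining $N$ have rank $\nu-\beta$. Counting edges by degrees, we get

$$\dim N=\frac{m-2+q+\lambda}{2}+\beta .$$

Lemma 3.4(iii) now gives $q+\lambda+2\beta\le2$. There are four cases.

*Case 1: $\lambda=1$.* Add the equations of $x+N$ over the regular vertices. Every edge is counted twice except the edge $e$ at the loose vertex. So all 0–1 points of $x+N$ have the same value on $e$. Then $x(e)$ is an integer, a contradiction.

*Case 2: $\lambda=0$ and $\beta=0$.* First we find a soft vertex. If there is none, then $k=0$ and all degrees in $\Lambda$ are at least three. Let $uv\in E(W)\cap R$. As $q\le2$, the only vertices are $r,u,v$, and $u,v$ have degree three. As $m\ge3$, only one edge of $\Lambda$ joins $u$ and $v$. Every $s\in N$ then satisfies $2s(uv)=s[u]+s[v]-s[W]=0$, which is false for $y_0-x$.

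So let $t$ be soft. The incidence matrix has independent rows, so some $d_0$ has sum 1 at $t$ and is balanced elsewhere. Extend it to $d$ by Claim 2. A 0–1 point $y$ of $x+L_W(d)$ has the same sum as $y_0$ at every vertex other than $t$. The vertex sums of an integer vector add up to an even number, so $y$ has odd sum at $t$. As $t$ has degree two, this sum is 1. By Lemma 3.4(i), every vector of $L_W(d)$ is balanced at $t$. But $d$ is not, a contradiction.

In the two remaining cases $q=0$ and $\dim N=m/2$. The graph $\Lambda$ consists of cycles through $r$ and $\lambda$ paths from $r$ to loose vertices, all disjoint apart from $r$. Let $f,g$ be the edges at $r$ of one of the cycles. Every $y\in x+N$ satisfies

$$y(f)+y(g)=1\ \text{ if the cycle is even},\qquad y(f)=y(g)\ \text{ if it is odd}. \tag{3.2}$$

*Case 3: $\lambda=2$.* Let $e_1,e_2$ be the edges of the two paths at $r$. Suppose all the cycles are odd. Then $y(e_1)+y(e_2)$ is even for every 0–1 point $y$ of $x+N$, so $y(e_1)=y(e_2)$ throughout $x+N$. But alternating along the two paths gives a vector $s\in N$ with $s(e_1)=1$ and $s(e_2)=-1$, a contradiction.

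So some cycle is even. Let $H$ be its pair of edges at $r$, and $S=\delta(W)\setminus H$. Then $y(H)=y(S)=1$ on $x+N$. A second even cycle would force $x(e_1)=0$. An odd cycle would force $y(f)=y(g)=0$ for all 0–1 points, and so $x(f)=0$. Hence $S=\{e_1,e_2\}$, $m=4$ and $\dim L_W=2$.

Let $d_0$ be $+1,-1,\dots$ along one of the paths, starting at $r$, and zero elsewhere. Extend it to $d$ by Claim 2. Then $d(S)=1$. Every $s\in L_W(d)$ is balanced at the vertices of the even cycle other than $r$, so $s(H)=0$.

*Case 4: $\lambda=0$ and $\beta=1$.* All the cycles are even. By (3.2) there are exactly two, so $m=4$ and $\dim L_W=2$. More than half of the vertices other than $r$ are at odd distance from $r$. So one such vertex $t$ is soft.

Let $S$ be the pair of edges at $r$ of the cycle through $t$, and $H$ the other pair. Let $d_0$ be $+1,-1,\dots,+1$ along a path from $r$ to $t$, and zero elsewhere. As in Case 3, Claim 2 gives the required $d$. $\square$

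**Theorem 3.6.** *Let $G$ be minimal and let $x$ be a fractional extreme point of $P(G)$. Then $P(G)$ and $D(G)$ coincide in a neighbourhood of $x$. Moreover, $x=z^C$ for an odd cycle $C$ whose nodes have degree three and for which $G-E(C)$ is a forest.*

**Proof.** If $W$ were essential, Lemma 3.5 for $W$ and $\overline W$ would give $|\delta(W)|=4$ and $\dim L_W+\dim L_{\overline W}=4$, contrary to Lemma 3.4(iii). So every tight cut has a side containing no fractional edge. By Remark 3.1, its inequality is valid for $D(G)$. This proves the first assertion.

Hence $x$ is an extreme point of $D(G)$, and Lemma 2.2 applies. As $x>0$, the nodes of its odd cycles have degree three. Suppose there are two such cycles. Raising one of them to 1 gives a convex combination of integer points of $P(G)$. Each of these induces a perfect matching on the other odd cycle, which is impossible. So $x=z^C$, and $G-E(C)$ is a forest by Lemma 2.1. $\square$

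**Corollary 3.7.** *Let $G$ be minimal and let $\Phi$ be a face of $D(G)$. Then $P(G)\cap\Phi$ is the convex hull of the extreme points of $\Phi$ that lie in $P(G)$. If $\Phi$ is a segment with a fractional extreme point of $P(G)$ as one end, then $\Phi\subseteq P(G)$.*

**Proof.** The set $P(G)\cap\Phi$ is a face of $P(G)$, and every extreme point of $P(G)$ is extreme in $D(G)$. In the second assertion, $P(G)$ contains interior points of the segment by Theorem 3.6, and therefore both ends. $\square$

## 4. Minimally nonperfectly-TEC graphs and the class $\Psi$

We now prove the converse of Theorem 2.5 through three lemmas. Let $G$ be minimal. Call an odd cycle $C$ a *rim* if $z^C$ is an extreme point of $P(G)$. By Theorem 3.6 a rim exists. Moreover, the nodes of any rim have degree three, and deleting its edges leaves a forest.

**Lemma 4.1.** *A rim $C$ has no chord, and every edge with no endnode on $C$ is fixed.*

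**Proof.** Suppose the edge $e$ violates the statement. Let $\Phi$ be the face of $D(G)$ on which all nodes of $C$ are tight and all edges outside $E(C)\cup\{e\}$ have value 1. It contains $z^C$. As $C$ is odd, a point of $\Phi$ is determined by its value on $e$, so $\dim\Phi\le1$.

If $e$ has no endnode on $C$, obtain $x'$ from $z^C$ by lowering $e$ to 0.

If $e=uv$ is a chord, then $u$ and $v$ are not consecutive on $C$, since otherwise $z^C(\delta(\{u,v\}))=1$. Let $x'$ equal $1/2$ on $e$ and on the even $u$–$v$ path of $C$, equal $1,0,\dots,0,1$ along the odd one, and equal 1 elsewhere.

In both cases $x'\in\Phi$, and by Lemma 2.2 it is a fractional extreme point of $D(G)$. By Corollary 3.7 it belongs to $P(G)$. It has a zero coordinate, contrary to Lemma 2.1. $\square$

The edge at a node of a rim that does not belong to the rim is called its *spoke*.

**Lemma 4.2.** *Every 2-cover of $G$ is 2-edge connected.*

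**Proof.** Fix a rim $C$. Call $M\subseteq E$ *bad* if $G-M$ is a 2-cover that is not 2-edge connected. By Lemma 4.1, a bad set consists of edges of $C$ and spokes. Each node of $C$ meets at most one of its edges. Let $p(M)$ be the number of nodes of $C$ not covered by $M\cap E(C)$. This number is odd. Suppose bad sets exist, and let $p$ be the least value of $p(M)$ among them.

**Claim.** *We have $p\ge3$, and $G-M$ is disconnected for every bad set $M$ with $p(M)=p$.*

*Proof.* Let $u_1,\dots,u_p$ be the uncovered nodes in cyclic order, with indices modulo $p$. Let $Q_j$ be the arc of $C$ from $u_j$ to $u_{j+1}$, which is all of $C$ if $p=1$. Its edges are alternately outside and inside $M$, the first and last being outside.

For $w\in\mathbb R^p$, define $y(w)\in\mathbb R^E$ by the following values:

- $1-w_j$ on the edges of $Q_j$ outside $M$, and $w_j$ on those in $M$;
- $w_{j-1}+w_j$ on the spoke at $u_j$, if this spoke is in $M$;
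- 1 on all other edges.

Thus $y(0)$ is the incidence vector of $G-M$, and $y(\frac12,\dots,\frac12)=z^C$.

Let $\Phi$ be the face of $D(G)$ on which the edges outside $E(C)\cup M$ have value 1 and the nodes of $C$ met by $M$ are tight. These equations say that the point has the form $y(w)$. The bounds and the degree inequalities on $C$ become

$$w_j\ge0,\qquad w_{j-1}+w_j\le1\qquad(j=1,\dots,p). \tag{4.1}$$

The other degree inequalities then hold, because $y(w)\ge y(0)$ outside $E(C)$. So $\Phi$ is described by (4.1).

If $p=1$, then $\Phi$ is the segment from $z^C$ to $y(0)\notin P(G)$, contrary to Corollary 3.7. So $p\ge3$.

The extreme points of (4.1) are 0–1 vectors and $(\frac12,\dots,\frac12)$. Indeed, setting some $w_j=0$ leaves a totally unimodular system, and otherwise all $p$ remaining inequalities must be tight. Every extreme point other than 0 therefore satisfies $\sum_jw_j\ge1$. By Corollary 3.7, this inequality holds on $P(G)\cap\Phi$.

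Let $w^j$ be the $j$th unit vector. Then $y(w^j)$ is the incidence vector of a 2-cover $G-M_j$ with $p(M_j)=p-2$, so it belongs to $P(G)$. It follows that $y(\tau,\dots,\tau)$ is in $P(G)$ for $\tau=1/p$, but not for $0\le\tau<1/p$. Hence there is a cut whose value $f(w)$ under $y(w)$ satisfies $f(\frac1p,\dots,\frac1p)=2$ and $f(0)<2$.

The function $f$ is affine and $f(w^j)\ge2$ for all $j$. So $f(w^j)=2$ for all $j$, and

$$f(\tfrac12,\dots,\tfrac12)=f(0)+\frac p2\,\bigl(2-f(0)\bigr).$$

The left side is the value of a cut under $z^C$. It is an integer, since a cut meets $C$ in an even number of edges. As $p$ is odd and $f(0)\in\{0,1\}$, we get $f(0)=0$. This proves the claim.

Let $M$ be bad with $p(M)=p$. By the claim, a set $M'$ is bad whenever $G-M'$ is a 2-cover and $|M\setminus M'|\le1$. We apply this repeatedly.

First remove the spokes from $M$ one at a time. The set stays bad, $p(M)$ is unchanged, and $M$ becomes a matching of $C$. Next, as long as $Q_1$ has at least three edges, replace in $M$ the second edge of $Q_1$ by the first. Again the set stays bad and $p(M)$ is unchanged, while $Q_1$ loses two edges.

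Eventually $Q_1$ is a single edge. Adding it to $M$ gives a bad set with $p-2$ uncovered nodes, a contradiction. $\square$

By Lemmas 2.4 and 4.2, we have $P(G)=D(G)$.

**Lemma 4.3.** *Let $G\ne K_4$ and let $C$ be a rim. A node $h$ outside $C$ that meets at most one fixed edge is a twin of a node of $C$.*

**Proof.** The node $h$ has degree at least three. By Lemma 4.1 its nonfixed edges are spokes, so it has at least two neighbours on $C$. These divide $C$ into arcs. Let $Q$ be one of odd length, with ends $a,b$. Let $Z$ be the odd cycle formed by $Q$, $ha$ and $hb$. Choose a third edge $g$ at $h$, taking the fixed one if there is one.

Give value $1/2$ to the edges of $Z$, value 0 to the edges at $h$ other than $ha,hb,g$, and value 1 to all other edges. The edges of value 0 end at nodes of $C$ outside $Q$, so this point is in $D(G)=P(G)$. It is extreme by Lemma 2.2, and so has no zero coordinate. Therefore $h$ has degree three and $Z$ is a rim.

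No edge of $C$ is fixed. By Lemma 4.1 applied to $Z$, every edge of $C$ has an endnode on $Z$. The arc of $C$ complementary to $Q$ has even length, so it is a path $a,c,b$.

If $g=hc$, the same argument with the arc $ac$ in place of $Q$ shows that $C$ is a triangle, and then $G=K_4$. So $g\neq hc$. Then $g$ has no endnode on $C$, and the spoke at $c$ has no endnode on $Z$. Both are fixed by Lemma 4.1, and $h$ is a twin of $c$. $\square$

These lemmas give the main result.

**Theorem 4.4.** *A graph is minimally nonperfectly-TEC if and only if it belongs to $\Psi$. In such a graph other than $K_4$, every odd cycle whose nodes have degree three satisfies conditions (1)–(3).*

**Proof.** One direction is Theorem 2.5. Conversely, let $G\neq K_4$ be minimal and let $C$ be any rim. Conditions (1) and (2) follow from Theorem 3.6 and Lemmas 2.1 and 4.1. Conditions (3) and (4) are Lemmas 4.3 and 4.2. Finally, since $P(G)=D(G)$, Lemma 2.2 shows that every odd cycle of nodes of degree three is a rim. $\square$

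**Corollary 4.5.** *A 2-edge connected graph is perfectly-TEC if and only if it is not reducible to a graph of $\Psi$. No graph can be omitted from $\Psi$ in this statement.*

**Proof.** The operations preserve perfectly-TEC graphs, and every other 2-edge connected graph is reducible to a minimal one. No minimal graph is reducible to a different minimal graph. $\square$

By (1) and (3), every graph of $\Psi$ other than $K_4$ has a node of degree two. So the theorem of [10] holds without its hypothesis on $\Gamma$, in the following form.

**Corollary 4.6.** *The only minimal graph of minimum degree at least three is $K_4$.*

## 5. The recognition problems

Conditions (1)–(3) are easy to test. The next theorem shows that, unless $\mathrm P=\mathrm{NP}$, condition (4) cannot be replaced by one that can be tested in polynomial time.

**Theorem 5.1.** *Deciding whether a graph is minimally nonperfectly-TEC is coNP-complete.*

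**Proof.** Given $G\ne K_4$, look for an odd cycle among the nodes of degree three and test (1)–(3) for it. If there is none, or the test fails, then $G$ is not minimal by Theorem 4.4. Otherwise $G$ is nonminimal exactly when some 2-cover is not 2-edge connected. So the problem is in coNP.

For hardness, take an instance of 3-SAT. Introduce symbols $T$ and $F$, a symbol for each literal, and a symbol $\kappa$ for each clause. Form the following ordered triples:

- $(T,\sigma,F)$ for each symbol $\sigma\ne T,F$;
- $(v,T,\bar v)$ and $(v,F,\bar v)$ for each variable $v$;
- $(\ell_1,\kappa,\ell_2)$ and $(\kappa,T,\ell_3)$ for each clause $\ell_1\vee\ell_2\vee\ell_3$ with symbol $\kappa$.

Call a 2-colouring of the symbols *good* if it uses both colours and, in each triple, the middle symbol has the colour of at least one of the other two. In a good colouring, $T$ and $F$ have different colours, so do $v$ and $\bar v$, and each clause has a literal coloured like $T$. Conversely, a satisfying assignment gives a good colouring if each $\kappa$ is coloured by the truth value of $\ell_1\vee\ell_2$. So a good colouring exists if and only if the instance is satisfiable.

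For each triple $(a,b,c)$, take three copies of the block $aabcc$. Concatenate all blocks into a cyclic word, repeating one block once more if needed to make the length odd. Let $C$ be the cycle whose nodes are the positions of this word. Add a *hub* for each symbol, and join each node of $C$ to the hub of its symbol by a new path of length two. The resulting graph $G$ satisfies (1)–(3). It remains to show that (4) fails exactly when a good colouring exists.

Given a good colouring, give each hub and all nodes on its paths the colour of its symbol. Every node of $C$ has a neighbour on $C$ of its own colour. Deleting the edges whose ends have different colours therefore leaves a disconnected 2-cover.

Conversely, suppose a 2-cover $G'$ has at most one edge in a cut, and colour the nodes by the sides of this cut. Note that $G'$ contains all edges outside $C$. For each triple, choose a copy of its block in which the possible cut edge of $G'$ neither meets the central node nor lies on a path from one of the three middle nodes to its hub. These three nodes have the colours of their hubs, and the central one keeps an edge of $C$ in $G'$. So the colouring of the hubs satisfies every triple.

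By Remark 2.3, each side of the cut contains a cycle. Every cycle of $G$ meets $C$, so neither of these two cycles is $C$. Hence each contains a hub, and the colouring of the hubs is good. $\square$

For perfectly-TEC graphs we use a theorem of Zhuk [12, Theorem 3]: *given a finite set $Y$ and a family of three-element subsets of $Y$, it is NP-complete to decide whether $Y$ has a partition into three nonempty classes with no rainbow triple.* Here a triple of the family is *rainbow* if its elements lie in three different classes.

**Theorem 5.2.** *Deciding whether a graph is perfectly-TEC is coNP-complete, even for 3-node connected graphs (multiple edges allowed).*

**Proof.** A fractional extreme point, together with $|E|$ linearly independent tight constraints, certifies a negative answer. Its feasibility is checked by a minimum cut computation.

Take an instance of Zhuk's problem with $|Y|\ge3$, and let $V_0$ be $Y$ with one new element added. Merging classes creates no rainbow triple. So the instance is positive if and only if $V_0$ has a partition into at least four nonempty classes with no rainbow triple.

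Join every two elements of $V_0$ by two parallel edges. For each triple add five new nodes, each adjacent to the three elements of the triple. The resulting graph $G$ is 3-node connected.

Suppose the instance is positive, and partition $V_0$ into four nonempty classes with no rainbow triple. Put each new node in a class containing at least two of its neighbours. Each class is then a single node or induces a 2-edge connected subgraph. Contracting the classes and deleting surplus parallel edges gives $K_4$. So $G$ is not perfectly-TEC.

Conversely, suppose $G$ is not perfectly-TEC. It is reducible to some $G'\in\Psi$, with a rim $C=(c_1,\dots,c_n)$. As in the proof of Lemma 2.1, $z^C$ lifts to a point $x\in P(G)$ with value 0 on deleted edges and 1 on contracted edges. Let $X_i$ be the set of nodes contracted to $c_i$, and let $X_0$ be the set of all remaining nodes. For $i\ge1$ we have $x(\delta(X_i))=2$. This cut has exactly three positive edges: one to each of the two neighbouring sets along $C$, and a spoke to $X_0$.

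No triple is rainbow for the partition $X_0,\dots,X_n$. Otherwise two of its elements satisfy $a\in X_i$ and $b\in X_j$ with distinct $i,j\ge1$, and the third lies in neither set. Let $v$ be one of the five new nodes of this triple. Any two edges at $v$ have total value at least 1. So, wherever $v$ lies, its edges contribute at least $x(va)$ to $x(\delta(X_i))$ and at least $x(vb)$ to $x(\delta(X_j))$. Summing over the five nodes gives $4\ge5$, a contradiction.

It remains to show that every class meets $V_0$. The new nodes are pairwise nonadjacent. If $X_i$ with $i\ge1$ misses $V_0$, it is therefore a single new node, and its triple is rainbow. If $X_0$ misses $V_0$, the positive edges at its nodes are the $n$ spokes, and each node receives two or three of them. As $n$ is odd, some node receives three, and its triple is rainbow.

Thus $V_0$ is divided into $n+1\ge4$ nonempty classes with no rainbow triple, and the instance is positive. $\square$

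## References

[1] M.L. Balinski, Integer programming: methods, uses, computation, Management Sci. 12 (1965) 253–313.

[2] F. Barahona and A.R. Mahjoub, On two-connected subgraph polytopes, Discrete Math. 147 (1995) 19–34.

[3] G. Cornuéjols, J. Fonlupt and D. Naddef, The traveling salesman problem on a graph and some related integer polyhedra, Math. Programming 33 (1985) 1–27.

[4] G. Cornuéjols and B. Novick, Ideal 0, 1 matrices, J. Combin. Theory Ser. B 60 (1994) 145–157.

[5] M. Didi Biha and A.R. Mahjoub, The $k$-edge connected subgraph problem I: Polytopes and critical extreme points, Linear Algebra Appl. 381 (2004) 117–139.

[6] G. Ding, L. Feng and W. Zang, The complexity of recognizing linear systems with certain integrality properties, Math. Programming 114 (2008) 321–334.

[7] J. Fonlupt and A.R. Mahjoub, Critical extreme points of the 2-edge connected spanning subgraph polytope, Math. Programming 105 (2006) 289–310.

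[8] A. Lehman, The width-length inequality and degenerate projective planes, in: W. Cook and P.D. Seymour, eds., Polyhedral Combinatorics, DIMACS Series, Vol. 1 (AMS, Providence, 1990) 101–105.

[9] A.R. Mahjoub, Two-edge connected spanning subgraphs and polyhedra, Math. Programming 64 (1994) 199–208.

[10] A.R. Mahjoub, On perfectly two-edge connected graphs, Discrete Math. 170 (1997) 153–172.

[11] A.R. Mahjoub and C. Nocq, On the linear relaxation of the 2-node connected subgraph polytope, Discrete Appl. Math. 95 (1999) 389–416.

[12] D. Zhuk, No-rainbow problem and the surjective constraint satisfaction problem, in: Proc. 36th ACM/IEEE Symp. on Logic in Computer Science (2021); arXiv:2003.11764, whose theorem numbering is used here.
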